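# A Short Convergence Proof for the Continuous-time Distributed Heavy-ball Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of convergence for the distributed heavy-ball algorithm with gradient tracking of Yang and Ni. The local costs are twice continuously differentiable and strongly convex, with $\ell$-Lipschitz gradients. On any connected undirected graph, the algorithm with gain $k>0$ converges for all such costs if and only if $k\ell<2$. The proof uses one substitution, one Lyapunov function and one completed square. It gives the main theorem of Yang and Ni for every choice of parameters for which that theorem is true; their printed condition also admits gains for which convergence fails. The same argument proves their theorem for directed graphs whose weights satisfy detailed balance. For general weighted directed graphs, that theorem is shown to be false.

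**Keywords:** Distributed convex optimization, heavy-ball algorithm, gradient tracking, Lyapunov function, directed graph.

## 1 Introduction

In distributed optimization, the agents of a network minimize a sum of private cost functions by exchanging information with their neighbors. The basic distributed gradient method [1] has been refined in many ways, two of which are gradient tracking and heavy-ball momentum [2]. Xin and Khan [3] combine these in discrete time. Yang and Ni [4] combine them in continuous time, by feeding the proportional-integral (PI) consensus estimator of [5] into a heavy-ball equation.

The main theorem of [4], Theorem 1 there, concerns undirected graphs. Its proof identifies the equilibria and splits the dynamics into two subsystems by an orthogonal transformation. It then bounds the cross terms of a Lyapunov derivative using Laplacian eigenvalues, and tests a $4\times4$ matrix by a Schur complement. We know of no later proof or correction.

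The resulting condition on the gain has a defect. It contains the denominator $4s-6\ell^2$, where $s$ is the strong convexity constant. If this number is positive, as the proof in [4] requires, no gain satisfies the condition. If it is negative, the condition admits gains for which the algorithm does not converge. A useful proof must therefore also determine which gains work.

The tools we use are classical. Alvarez [6] and Attouch and Maingé [7] study a single second-order equation by adding a term anchored at the solution to the mechanical energy. The analysis in [7] is the closest to ours in method: it uses a Bregman divergence and cocoercivity, and reaches a sharp threshold. Lyapunov functions of this kind also arise from the Popov criterion, as explained by Li et al. [8]. The additional step here is to replace the integral state of the PI estimator by a primitive of its output. The terms coupling the two halves of the algorithm through the graph can then be cancelled exactly.

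For directed graphs, Theorem 2 of [4] treats a variant that estimates the left null vector of the Laplacian, as in [9]. Gharesifard and Cortés [10] showed that complex Laplacian eigenvalues can destabilize a first-order optimization flow. The same mechanism affects this variant.

The contributions of this paper, all under Assumptions 1–3 below, are the following.

1) On every connected undirected graph, we prove convergence for $0<k\ell<2$ and show that the constant $2$ is optimal. No decomposition, eigenvalue bound or matrix test is needed. This settles [4, Theorem 1] for every choice of its parameters.

2) We prove [4, Theorem 2], for a larger range of its parameter, under the additional assumption of detailed balance. This assumption allows unbalanced graphs but excludes one-way edges.

3) We show by examples that neither theorem holds for all the weights and gains that its printed hypotheses allow.

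Section 2 fixes the notation and assumptions. Section 3 contains the main proof, and Section 4 treats directed graphs. Section 5 gives the examples, and Section 6 concludes.

## 2 Preliminaries and problem formulations

### 2.1 Preliminaries

Let $\|\cdot\|$ be the Euclidean norm and $1_N$ the vector of $N$ ones. For a symmetric positive semi-definite matrix $S$, write $\|u\|_S^2=u^{\rm T}Su$. An $N\times N$ matrix acts on a stacked vector $x=\mathrm{col}(x_1,\dots,x_N)\in\mathbf R^{nN}$ through its Kronecker product with $I_n$.

A graph on $N\ge2$ nodes has weights $a_{ij}\ge0$, with $a_{ij}>0$ when node $i$ receives information from node $j$. Its Laplacian is defined by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$.

If the graph is undirected and connected, $L$ is symmetric with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. In that case $L$ and $L^2$ have the same range, namely the vectors whose $N$ blocks sum to zero.

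We use Barbalat's lemma [11, Lemma 8.2] in this form: an integrable function on $[0,\infty)$ with bounded derivative tends to zero.

### 2.2 Problem formulation

The agents seek the minimizer $x^*\in\mathbf R^n$ of $\sum_{i=1}^Nf_i$. The assumptions are those of [4].

**Assumption 1 (Connectivity).** Every node can be reached from every other by a directed path.

**Assumption 2 (Strong convexity).** Each $f_i$ is of class $C^2$ and $s$-strongly convex, with $s>0$.

**Assumption 3 (Lipschitz gradients).** Each $\nabla f_i$ is $\ell$-Lipschitz.

Necessarily $s\le\ell$. Put $F(x)=\sum_if_i(x_i)$, $G=\nabla F$ and $\bar x=1_N\otimes x^*$. By optimality, the blocks of $G(\bar x)$ sum to zero. Define

$$e=x-\bar x,\qquad h=G(x)-G(\bar x),\qquad B=F(x)-F(\bar x)-G(\bar x)^{\rm T}e .$$

The Bregman divergence $B$ is nonnegative by convexity, and $\dot B=h^{\rm T}\dot x$ along any differentiable curve.

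Moreover $h=He$, where $H=\int_0^1\nabla^2F(\bar x+\tau e)\,{\rm d}\tau$ is symmetric and $sI\le H\le\ell I$. Since $H^2\le\ell H$, we obtain the standard strong monotonicity and cocoercivity inequalities

$$h^{\rm T}e\ge s\|e\|^2,\qquad \|h\|^2\le\ell\,h^{\rm T}e. \tag{1}$$

## 3 Distributed convex optimization over undirected graphs

### 3.1 Algorithm description

The algorithm of Yang and Ni [4, equation (5)], with gain $k>0$, is

$$\dot x=v,\qquad \dot v=-v-y-Lx,\qquad \dot y=-y+kG(x)-Lz,\qquad \dot z=Ly. \tag{2}$$

Its right-hand side is globally Lipschitz, so every solution exists for all $t\ge0$.

### 3.2 Convergence analysis

We first rewrite (2) as a pair of damped oscillators.

**Lemma 1.** Let the graph be undirected and let Assumptions 1–3 hold. For each solution of (2), there is a function $w$ such that

$$\dot e=v,\qquad \dot v=-v-y-Le,\qquad \dot w=y,\qquad \dot y=-y+kh-L^2w. \tag{3}$$

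**Proof.** The blocks of $Lz(0)-kG(\bar x)$ sum to zero, so this vector equals $L^2w(0)$ for some $w(0)$. Define $w$ by $\dot w=y$. Then $Lz-kG(\bar x)=L^2w$ for all $t$, because both sides have derivative $L^2y$. Together with $L\bar x=0$, this gives (3). □

**Theorem 1.** Let the graph be undirected and let Assumptions 1–3 hold. If $0<k\ell<2$, then every solution of (2) satisfies $x_i(t)\to x^*$ for all $i$.

**Proof.** Let $V=V_1+V_2$, where

$$
\begin{aligned}
V_1&=2kB+\|v\|^2+\|e\|_L^2+\|y\|^2+\|Lw\|^2,\\
V_2&=\tfrac12\big(\|e+v\|^2+\|e\|_L^2\big)+\tfrac12\big(\|e+v+w\|_L^2+\|Le\|^2\big)-e^{\rm T}y .
\end{aligned}
$$

By (3), the energy $V_1$ satisfies

$$\dot V_1=2kh^{\rm T}(v+y)-2\|v+y\|^2+2v^{\rm T}y. \tag{4}$$

The derivatives of $e+v$ and $e+v+w$ are $-y-Le$ and $-Le$. Differentiating the three parts of $V_2$ in order therefore gives

$$
\begin{aligned}
\dot V_2={}&\big[-(e+v)^{\rm T}y-\|e\|_L^2\big]+\big[-\|Le\|^2-e^{\rm T}L^2w\big]\\
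&+\big[(e-v)^{\rm T}y+e^{\rm T}L^2w-kh^{\rm T}e\big]\\
\le{}&-2v^{\rm T}y-kh^{\rm T}e.
\end{aligned} \tag{5}
$$

Add (4) and (5), complete the square in $v+y$, and apply (1):

$$\dot V\le\frac{k^2}{2}\|h\|^2-kh^{\rm T}e\le-ks\Big(1-\frac{k\ell}{2}\Big)\|e\|^2. \tag{6}$$

Dropping nonnegative terms from $V$ gives

$$
\begin{aligned}
V&\ge\|v\|^2+\|y\|^2+\tfrac12\|e+v\|^2-e^{\rm T}y\\
&=\tfrac12\big(\|v\|^2+\|v+y\|^2+\|e+v-y\|^2\big).
\end{aligned} \tag{7}
$$

By (6) and (7), the functions $v,y,e$ are bounded and $\|e\|^2$ is integrable. Its derivative $2e^{\rm T}v$ is bounded, so $e\to0$ by Barbalat's lemma. □

The bound on the gain cannot be improved on any graph.

**Proposition 1.** If $k\ell\ge2$ and $f_i(x_i)=\frac\ell2\|x_i\|^2$ for all $i$, then (2) has a solution with $x_i(t)\not\to x^*$.

**Proof.** Here $x^*=0$. Give all agents the same initial state. The Laplacian terms vanish, and (2) reduces to $\dddot x_i+2\ddot x_i+\dot x_i+k\ell x_i=0$ with arbitrary initial data. The characteristic polynomial $\sigma(\sigma+1)^2+k\ell$ is nonnegative at $\sigma=-2$, so it has a real root at most $-2$. The three roots sum to $-2$, so another root has nonnegative real part. □

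These costs satisfy Assumption 2 for every $s\le\ell$. Hence, for a given graph and given $s,\ell,k$, convergence holds for all admissible costs and initial states exactly when $k\ell<2$.

We now deduce [4, Theorem 1]. Its hypotheses are Assumptions 1–3 on an undirected graph, together with

$$\lambda_2+\lambda_N\le1,\qquad k_0:=\frac{2\lambda_N+1}{4s-6\ell^2}<\lambda_2. \tag{8}$$

It asserts convergence for a positive gain $k\in(k_0,\lambda_2)$.

**Corollary 1.** Under these hypotheses, the following statements hold.

1) If $4s>6\ell^2$, every $k\in(k_0,\lambda_2)$ gives $x_i(t)\to x^*$ from every initial state.

2) If $4s<6\ell^2$, every $k$ with $0<k<\min(\lambda_2,2/\ell)$ lies in $(k_0,\lambda_2)$ and gives the same conclusion. For each remaining positive $k$ in that interval, the conclusion fails for some admissible costs.

**Proof.** In case 1), $6\ell^2<4s\le4\ell$ gives $\ell<2/3$. Also $k<\lambda_2\le1/2$, so $k\ell<1/3$ and Theorem 1 applies. In case 2), $k_0<0$, and Theorem 1 and Proposition 1 apply. □

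**Remark 1.** The proof in [4] addresses only case 1), since it needs the matrix entry $(s-\frac32\ell^2)k-\frac12\lambda_N$ to be positive. That case is empty: $0<4s-6\ell^2\le4\ell-6\ell^2\le\frac23$ would give $k_0>\frac32$, whereas $\lambda_2\le\frac12$. Our proof does not rely on this fact. Theorem 1 supplies convergent gains for every connected undirected graph and all admissible costs.

**Remark 2.** Counterparts of $\|e+v\|^2$, of $-e^{\rm T}y$ and of the quadratic part of $V_1$ occur in the Lyapunov functions of [4]. The term $2kB$ is used as in [7], and corresponds to the Popov multiplier $1+2\sigma$. The term that removes all spectral conditions is $\|e+v+w\|_L^2$, whose derivative cancels $e^{\rm T}L^2w$ in (5).

## 4 Distributed convex optimization over directed graphs

Let the graph be directed and satisfy Assumption 1. Apply the Perron–Frobenius theorem to $cI-L$ for large $c$. It shows that $0$ is a simple eigenvalue of $L$ and that all other eigenvalues have positive real part. It also gives a positive vector $d$ with $d^{\rm T}L=0$ and $\sum_id_i=1$. Consequently $\exp(-Lt)\to1_Nd^{\rm T}$ exponentially fast. Put $D=\mathrm{diag}(d)$ and $M=DL$.

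The second algorithm of Yang and Ni [4, equation (23)] is

$$\dot x=v,\qquad \dot v=-kv-y-RLx,\qquad \dot y=-y+G(x)-RLz,\qquad \dot z=RLy. \tag{9}$$

Here $k>0$ is a damping coefficient. The matrix $R(t)$, produced by their eigenvector estimator with its prescribed initial value, is the diagonal part of $\exp(-Lt)$. Thus

$$RL=(I+\Delta)M,$$

where $\Delta(t)=R(t)D^{-1}-I$ decays exponentially. Solutions again exist for all $t\ge0$.

Let $\hat\lambda$ be the smallest nonzero eigenvalue of $\frac12(M+M^{\rm T})$, which is the Laplacian of a connected undirected graph. Theorem 2 of [4] asserts convergence under Assumptions 1–3 when

$$\hat\lambda>1+\ell,\qquad |k-2\hat\lambda+\ell|<q:=\tfrac12\sqrt{\hat\lambda-1-\ell}. \tag{10}$$

Example 2 below shows that this is false in general. We prove it under *detailed balance*: $d_ia_{ij}=d_ja_{ji}$ for all $i,j$, or equivalently $M=M^{\rm T}$.

**Theorem 2.** Let Assumptions 1–3 and detailed balance hold. If $k>0$ and $(k+1)\ell<4k^2$, then every solution of (9) satisfies $x_i(t)\to x^*$ for all $i$. These inequalities on $k$ hold whenever (10) does.

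**Proof.** Condition (10) gives $k>2\hat\lambda-\ell-q=2+\ell+8q^2-q>1+\ell$. Hence $(k+1)\ell<k^2-1<4k^2$, which proves the last assertion.

The matrix $M$ is the Laplacian of a connected undirected graph. As in Lemma 1, choose $w(0)$ with $M^2w(0)=Mz(0)-G(\bar x)$. Set $\dot w=y+M^+\Delta My$, where $M^+$ is the pseudoinverse. Then $M^2\dot w=M\dot z$, so $Mz=G(\bar x)+M^2w$ for all $t$, and

$$
\begin{aligned}
\dot e&=v,&\dot v&=-kv-y-Me-\Delta Me,\\
\dot w&=y+M^+\Delta My,\qquad&\dot y&=-y+h-M^2w-\Delta\big(G(\bar x)+M^2w\big).
\end{aligned} \tag{11}
$$

Let $u=kv+y$ and $W=(k+1)W_1+kW_2$, where

$$
\begin{aligned}
W_1&=kB+\tfrac k2\big(\|v\|^2+\|e\|_M^2\big)+\tfrac12\big(\|y\|^2+\|Mw\|^2\big),\\
W_2&=\tfrac12\big(\|ke+v\|^2+\|e\|_M^2\big)+\tfrac k2\big(\|ke+v+w\|_M^2+\|Me\|^2\big)-ke^{\rm T}y.
\end{aligned}
$$

Dropping nonnegative terms and regrouping as in (7), we get

$$2W\ge k\|v\|^2+\|kv+y\|^2+k\|ke+v-y\|^2+\|Mw\|^2. \tag{12}$$

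The right-hand side is a positive definite form in $\xi=\mathrm{col}(e,v,y,Mw)$.

Let a prime denote the derivative along (11) with the terms containing $\Delta$ omitted. Then

$$
\begin{aligned}
W_1'={}&h^{\rm T}u-\|u\|^2+kv^{\rm T}y,\\
W_2'={}&\big[-(ke+v)^{\rm T}y-k\|e\|_M^2\big]+k\big[-k\|Me\|^2-e^{\rm T}M^2w\big]\\
&+k\big[(e-v)^{\rm T}y+e^{\rm T}M^2w-h^{\rm T}e\big]\\
\le{}&-(k+1)v^{\rm T}y-kh^{\rm T}e.
\end{aligned}
$$

Completing the square in $u$ and applying (1) gives

$$W'\le\tfrac{k+1}4\|h\|^2-k^2h^{\rm T}e\le-c\|e\|^2,\qquad c=s\big(k^2-\tfrac{(k+1)\ell}4\big)>0.$$

The omitted terms of (11) have norm $O(\|\Delta\|(1+\|\xi\|))$. The gradients of $W$ with respect to $v,w,y$ are linear functions of $\xi$. By (12), there is therefore a constant $C$ such that

$$\dot W\le-c\|e\|^2+C\|\Delta(t)\|(1+W). \tag{13}$$

Since $\|\Delta\|$ is integrable, Gronwall's inequality shows that $W$, and hence $\xi$, is bounded. Integrating (13) then shows that $\|e\|^2$ is integrable. Barbalat's lemma gives $e\to0$. □

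**Remark 3.** The proof in [4] uses detailed balance implicitly. In its notation, equation (35) there omits $\tilde z^{\rm T}(M-M^{\rm T})\tilde y-\tilde v^{\rm T}(M-M^{\rm T})\tilde x$. This expression vanishes identically only if $M=M^{\rm T}$.

**Remark 4.** The definitions and the first simulation in [4] allow general weights, although its agent-by-agent equations display unit weights. With unit weights, neither (8) nor (10) can hold. Indeed, $\lambda_N\ge2$ in the undirected case, and $\hat\lambda\le\operatorname{tr}M/(N-1)=\sum_id_iL_{ii}/(N-1)\le1$ in the directed case.

## 5 Examples

Both examples have $n=1$ and $x^*=0$.

**Example 1 (Undirected graph).** Take two agents with $a_{12}=a_{21}=\frac14$, costs $f_i(x)=4x^2$ and gain $k=\frac14$. Then $\lambda_2=\lambda_N=\frac12$, $s=\ell=8$ and $k_0=-\frac1{176}$. Thus (8) holds and $k\in(k_0,\lambda_2)$. However, (2) has the periodic solution

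$$x_i=\cos t,\qquad v_i=-\sin t,\qquad y_i=\cos t+\sin t,\qquad z_i=0 .$$

**Example 2 (Directed graph).** Following the idea of [10, Section V-A], we look for an instability that is already present at zero cost. Take the directed cycle on four nodes with all weights equal to $8$. Then $D=\frac14I$, the eigenvalues of $M$ are $0$, $4$ and $2\pm2{\rm i}$, and $\hat\lambda=2$. Let $k=4$ and $f_i(x)=\frac\ell2x^2$. Condition (10) holds for $0<\ell\le\frac14$.

With $\zeta=\mathrm{col}(x,v,y,z)$, system (9) reads $\dot\zeta=(A+\Gamma(t))\zeta$, where $\Gamma$ decays exponentially and

$$A=\begin{pmatrix}0&I&0&0\\-M&-4I&-I&0\\ \ell I&0&-I&-M\\0&0&M&0\end{pmatrix}.$$

At $\ell=0$, this matrix is block triangular. Its eigenvalues include the roots of $\sigma^2+\sigma+(2+2{\rm i})^2=0$. One root is $\frac12(-1+\sqrt{1-32{\rm i}})$, whose real part exceeds $\frac32$.

By continuity, $A$ has an eigenvalue $\sigma$ with $\operatorname{Re}\sigma>0$ for all small $\ell>0$. Fix such an $\ell$. Both this property and (10) survive a small change in one weight, so the graph may also be taken unbalanced.

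Let $\eta$ be an eigenvector for $\sigma$. Its $x$-block is nonzero, since otherwise the first, second and fourth block rows of $A\eta=\sigma\eta$ would force $\eta=0$.

We now use a classical theorem of asymptotic integration [12, Chapter 3]: if $\Gamma$ is continuous and decays exponentially, and $A\eta=\sigma\eta$, then $\dot\zeta=(A+\Gamma(t))\zeta$ has a solution $\exp(\sigma t)(\eta+o(1))$. The real or imaginary part of this solution is a trajectory of (9) with $x$ unbounded.

## 6 Conclusion and future work

Under Assumptions 1–3, the condition $k\ell<2$ describes exactly the positive gains for which the undirected algorithm of Yang and Ni converges for all admissible costs. The proof is short because, after one substitution, the cross terms involving the graph cancel. The same cancellation proves convergence of their directed algorithm under detailed balance. It remains to determine which graphs with one-way edges permit convergence. Example 2 shows that condition (10), which involves only the symmetric part of $DL$, does not suffice.
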